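\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\spn}{\mathrm{sp}}

\title{Smoothing the Momentum Error:\\
A One-Step Convergence Proof for CacheMuon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CacheMuon is a variant of Muon that orthogonalizes the current momentum with a
transform saved from an earlier step. Dev, Bohara, Tak\'a\v{c} and Horv\'ath
proved that its average expected gradient norm is $O(N^{-1/4})$ after $N$ steps.
Their proof follows the standard route, which expands the momentum error over the
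whole history and estimates its initialization, drift and noise parts separately.
We prove the same theorem, with the same assumptions and constants, from a single
step of the algorithm. The idea is to measure the momentum error by the Moreau
envelope of the nuclear norm. One substitution in the definition of the envelope
shows that this quantity contracts up to an additive term. Adding it to the
objective gives a potential that telescopes.
\end{abstract}

\section{Introduction}

Muon \citep{muon} moves a matrix parameter along an approximate polar factor of its
momentum. CacheMuon \citep{cachemuon} saves work by keeping the transform that
produced this factor and applying it again at later steps. The main theorem of
\citet{cachemuon} says that the stochastic nonconvex rate of Muon survives, as long
as solver error and staleness together perturb the direction by at most a constant
$\bar\delta<1$ in spectral norm.

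The main work in a theorem of this kind is to control the difference between the
momentum and the true gradient. Two norms are involved. The movement of the
gradient is bounded in the nuclear norm, whereas the noise averages out in the
squared Frobenius norm. The direct recursion in the first norm misses the
averaging, and the direct recursion in the second puts a dimension factor on the
movement of the gradient. The usual remedy is to unroll the error back to the first
iteration and treat the resulting sums in different norms.

In this work, we show that the history is not needed. We split the current error
into one part charged in the nuclear norm and another charged in the squared
Frobenius norm, and take the cheapest split. At the next step, the change of the
gradient goes into the first part and the new noise goes into the second. This one
substitution replaces the whole momentum-tracking analysis. We make two
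contributions:
\begin{itemize}
\item We derive the CacheMuon bound, with all five of its terms unchanged, by
telescoping a one-step inequality. The derivation has no unrolled recursion, no
geometric series, and no cross terms between noise at different times.
\item We obtain the Lipschitz property of the cached transform from its entries
alone. This removes the induction showing that the inner iterates are symmetric and
commute, as well as the estimate for differences of matrix powers.
\end{itemize}

\section{Related Work}

\paragraph{Normalized momentum and inexact Muon.}
The standard argument is that of \citet{cutkosky} for normalized SGD: a descent
inequality, followed by an unrolled bound on the momentum error. General norms were
treated by \citet{kovalev} and \citet{scion}, the latter through the Euclidean
second moment of the error. \citet{inexact} allow an additive error in the
direction, and \citet{qian} weaken that error model. The proof of \citet{inexact},
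which unrolls the error, is the closest predecessor of the proof in
\citet{cachemuon}. The same decomposition is used in recent work such as
\citet{peng}. We keep the descent inequality of this literature and the reduction
of caching to inexactness from \citet{cachemuon}. We replace the tracking argument.

\paragraph{Potentials containing the momentum error.}
Telescoping a one-step inequality is the classical way to analyze nonconvex SGD
\citep{ghadimi}. \citet{storm} add the squared Euclidean momentum error to the
objective, and \citet{demidovich} combine the objective gap with the tracking error
for a Muon variant on star-convex problems. Our potential has this general form but
measures the error differently.

\paragraph{Moreau envelopes.}
The envelope is due to \citet{moreau}. The closest precedent for our use of it is
\citet{chen}. They take a generalized envelope of a \emph{squared} norm as a
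Lyapunov function for contractive stochastic approximation, and thereby avoid
separate analyses of contraction and noise. We bring that idea to the momentum
error and smooth the norm itself. The approximation error is then additive rather
than multiplicative, which preserves the constants. Smoothing also appears in
\citet{li}, where it describes the Newton--Schulz update. Here it is only a device
in the proof.

\section{Method}
\label{sec:method}

We first recall the algorithm of \citet{cachemuon}, in exact arithmetic. The
spectral, nuclear and Frobenius norms are written $\|\cdot\|_\spn$, $\|\cdot\|_\tr$
and $\|\cdot\|_F$. The first two are dual for the trace inner product. If $M$ has
reduced singular value decomposition $U\Sigma V^\top$, its polar factor is
$D=UV^\top$, with $D=0$ when $M=0$. Thus
\begin{equation}\label{eq:polar}
\|D\|_\spn\le1,\qquad \langle M,D\rangle=\operatorname{tr}\Sigma=\|M\|_\tr .
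\end{equation}
Parameters lie in $\mathbb R^{n\times m}$. Tall matrices are transposed first,
which changes none of the norms.

\subsection{Gram Newton--Schulz}

Fix quadratic polynomials $p_1,\dots,p_K$ and a restart schedule. On input $X$, the
solver starts from $Y=X$, $R=XX^\top$ and $Q_{\rm loc}=Q_{\rm tot}=I$. It performs
$K$ iterations, with restarts at the scheduled places:
\begin{align*}
\text{iteration $k$:}\quad
 &P\gets p_k(R),\quad Q_{\rm loc}\gets Q_{\rm loc}P,\quad R\gets PRP;\\
\text{restart:}\quad
 &Y\gets Q_{\rm loc}Y,\quad Q_{\rm tot}\gets Q_{\rm loc}Q_{\rm tot},\quad
  R\gets YY^\top,\quad Q_{\rm loc}\gets I.
\end{align*}
The returned transform is $Q_{\rm loc}Q_{\rm tot}$. It depends only on $A=XX^\top$
(Proposition~\ref{prop:cache}) and is denoted by $\mathcal Q(A)$.

\subsection{CacheMuon}

Let $F(W)=\E_\xi f(W;\xi)$ and $F_*=\inf F>-\infty$. Fix $W_1$, a stepsize
$\eta>0$, a momentum parameter $\beta\in[0,1)$ and $\varepsilon>0$. Put
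$\alpha=1-\beta$ and $M_0=0$. Step $t\ge1$ draws $g_t=\nabla f(W_t;\xi_t)$ and
computes
\begin{gather*}
M_t=\beta M_{t-1}+\alpha g_t,\qquad
X_t=\frac{M_t}{\|M_t\|_F+\varepsilon},\qquad A_t=X_tX_t^\top,\\
\hat D_t=\mathcal Q(A_{a_t})X_t,\qquad W_{t+1}=W_t-\eta\hat D_t .
\end{gather*}
Here $a_t\le t$ is the last step at which the solver was run. The decision to run
it may use everything observed so far, including $g_t$. We write $\mathcal F_t$ for
the history just before $\xi_t$ is drawn, so that $W_t$ and $M_{t-1}$ are
$\mathcal F_t$-measurable.

\subsection{Smoothed Momentum Error}

Set $G_t=\nabla F(W_t)$, $E_t=M_t-G_t$ and $e_t=\|E_t\|_\tr$. For $\mu>0$, define
the Moreau envelope of the nuclear norm and our potential by
\begin{equation}\label{eq:def}
h(E)=\inf_{Z\in\mathbb R^{n\times m}}
\Big\{\|E-Z\|_\tr+\frac{\|Z\|_F^2}{2\mu}\Big\},
\qquad
\Phi_t=\frac{F(W_t)-F_*}{\eta}+\frac2\alpha\,h(E_t).
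\end{equation}
Both are nonnegative, and $h$ is continuous by the triangle inequality. The
parameter $\mu$ does not enter the algorithm and is chosen at the end of the proof.

\section{Convergence Analysis}
\label{sec:convergence}

Let $D_t$ be the polar factor of $M_t$, let $\Delta_1=F(W_1)-F_*$, and let $\rho$
be any constant with $\|\cdot\|_\tr\le\rho\|\cdot\|_F$.

\paragraph{Assumptions.}
These are the four hypotheses of \citet{cachemuon}.

\smallskip\noindent\textbf{(A1)} For all $W$ and $H$,
\begin{gather*}
F(W+H)\le F(W)+\langle\nabla F(W),H\rangle+\tfrac L2\|H\|_\spn^2,\\
\|\nabla F(W+H)-\nabla F(W)\|_\tr\le L\|H\|_\spn .
\end{gather*}

\noindent\textbf{(A2)} The noise $\zeta_t=g_t-G_t$ satisfies
$\E[\zeta_t\mid\mathcal F_t]=0$ and
$\E[\|\zeta_t\|_F^2\mid\mathcal F_t]\le\sigma^2$.

\smallskip\noindent\textbf{(A3)} For every $t$,
$\|\mathcal Q(A_t)X_t-D_t\|_\spn\le\varepsilon_{\rm ref}$.

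\smallskip\noindent\textbf{(A4)} For every $t$, $\|A_t-A_{a_t}\|_\spn\le\bar\tau$.

\medskip
We reprove the following two results of \citet{cachemuon}. The first is all that we
need to know about the cache.

\begin{proposition}[Error of the cached direction]
\label{prop:cache}
The map $\mathcal Q$ is well defined and Lipschitz in the spectral norm on
$\mathcal D=\{A=A^\top:0\preceq A\preceq I\}$. If $L_Q$ is any Lipschitz constant
for it on $\mathcal D$, then \textbf{(A3)} and \textbf{(A4)} imply
\[
\|\hat D_t-D_t\|_\spn\le\bar\delta:=L_Q\bar\tau+\varepsilon_{\rm ref}
\qquad\text{for every }t.
\]
\end{proposition}

\begin{remark}
Since any Lipschitz constant is allowed, the theorem below holds in particular with
the explicit constant given by \citet{cachemuon}.
\end{remark}

\begin{theorem}[Convergence of CacheMuon]
\label{thm:main}
If \textbf{(A1)}--\textbf{(A4)} hold and $\bar\delta<1$, then for all $N\ge1$,
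\begin{multline*}
\frac1N\sum_{t=1}^N\E\|\nabla F(W_t)\|_\tr
\le\frac1{1-\bar\delta}\bigg[
\frac{\Delta_1}{N\eta}+\frac{2\E[e_1]}{N(1-\beta)}
+\frac{2\beta L\eta(1+\bar\delta)}{1-\beta}\\
+2\rho\sigma\sqrt{1-\beta}+\frac{L\eta}2(1+\bar\delta)^2\bigg].
\end{multline*}
For $\eta=\Theta(N^{-3/4})$ and $1-\beta=\Theta(N^{-1/2})$, the right-hand side is
$O\big((1-\bar\delta)^{-1}N^{-1/4}\big)$.
\end{theorem}

\begin{remark}
The proof rests on one cancellation. In each step, the momentum error costs the
first term of $\Phi_t$ an amount $2h(E_t)$. Meanwhile $h(E_t)$ contracts by the
factor $\beta=1-\alpha$, which lowers the second term by the same amount. What
remains is $-(1-\bar\delta)\|G_t\|_\tr$ plus a constant.
Appendix~\ref{app:proofs} contains the complete proofs.
\end{remark}

\section{Discussion and Limitations}

The proof in \citet{cachemuon} uses seven lemmas and ours uses one. Part of that
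difference is presentation, so the better comparison is with the standard argument
written as tightly as possible. After the descent inequality, that argument must
still solve the error recursion and split the solution into three parts. It sums a
geometric series for the drift. For the noise, it passes to a second moment by
Jensen's inequality, cancels the cross terms between different times, and sums a
second series. Averaging over time requires a third series for the initial error.
Lemma~\ref{lem:envelope} and the minimization of a function $a\mu+b/\mu$ replace
all of these steps. The lemma is proved directly from \eqref{eq:def}. It does not
use the convexity, differentiability or dual formula of the envelope, or the
existence of a minimizer.

We have simplified the proof without weakening the hypotheses. In particular, the
condition $\bar\delta<1$ is restrictive when $L_Q$ is large, and we do not show
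that the practical refresh rule of \citet{cachemuon} enforces it.

\section{Conclusion}

Once the momentum error is measured by its Moreau envelope, CacheMuon can be
analyzed in the same way as SGD, by bounding one step and summing. Apart from
Proposition~\ref{prop:cache}, matrices enter only through duality and
\eqref{eq:polar}. The same proof therefore applies to normalized steepest descent
with momentum in any finite-dimensional norm, with directions accurate to within
$\bar\delta<1$.

\appendix
\section{Proofs for Section~\ref{sec:convergence}}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:cache}]
The solver maintains $Y=Q_{\rm tot}X$, so a restart sets
$R=Q_{\rm tot}AQ_{\rm tot}^\top$. The returned transform is therefore built from
$A$ and $I$ by a fixed sequence of linear combinations, products and transposes.
Its entries are polynomials in the entries of $A$, so it is Lipschitz on the
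compact convex set $\mathcal D$. Since $\|X_t\|_\spn\le\|X_t\|_F\le1$, every $A_t$
lies in $\mathcal D$, and
\[
\|\hat D_t-D_t\|_\spn
\le\big\|\big(\mathcal Q(A_{a_t})-\mathcal Q(A_t)\big)X_t\big\|_\spn
+\|\mathcal Q(A_t)X_t-D_t\|_\spn
\le L_Q\bar\tau+\varepsilon_{\rm ref}.\qedhere
\]
\end{proof}

The theorem needs two facts about $h$: it is close to the nuclear norm, and it
contracts under a momentum step.

\begin{lemma}
\label{lem:envelope}
Let $E,S$ be fixed matrices, and let $\zeta$ be a random matrix with $\E\zeta=0$
and $\E\|\zeta\|_F^2\le\sigma^2$. Then
\begin{gather}
h(E)\le\|E\|_\tr\le h(E)+\frac{\mu\rho^2}2,\label{eq:close}\\
\E\,h\big(\beta(E+S)+\alpha\zeta\big)
\le\beta h(E)+\beta\|S\|_\tr+\frac{\alpha^2\sigma^2}{2\mu}.\label{eq:contract}
\end{gather}
\end{lemma}

\begin{proof}
Taking $Z=0$ in \eqref{eq:def} gives $h(E)\le\|E\|_\tr$. Now fix any $Z$. By the
arithmetic--geometric mean inequality,
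\[
\|E\|_\tr\le\|E-Z\|_\tr+\rho\|Z\|_F
\le\Big(\|E-Z\|_\tr+\frac{\|Z\|_F^2}{2\mu}\Big)+\frac{\mu\rho^2}2 .
\]
Using $\beta Z+\alpha\zeta$ as a candidate in \eqref{eq:def}, and then
$\E\zeta=0$ and $\beta^2\le\beta$, we also get
\begin{align*}
\E\,h\big(\beta(E+S)+\alpha\zeta\big)
&\le\beta\|E+S-Z\|_\tr+\frac{\E\|\beta Z+\alpha\zeta\|_F^2}{2\mu}\\
&\le\beta\Big(\|E-Z\|_\tr+\frac{\|Z\|_F^2}{2\mu}\Big)
+\beta\|S\|_\tr+\frac{\alpha^2\sigma^2}{2\mu}.
\end{align*}
Take the infimum over $Z$ in both displays.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The objective.}
By \eqref{eq:polar}, Proposition~\ref{prop:cache} and duality,
$\|\hat D_t\|_\spn\le1+\bar\delta$ and
\begin{align*}
\langle G_t,\hat D_t\rangle
&=\|M_t\|_\tr-\langle E_t,D_t\rangle+\langle G_t,\hat D_t-D_t\rangle\\
&\ge(\|G_t\|_\tr-e_t)-e_t-\bar\delta\|G_t\|_\tr .
\end{align*}
Since $2e_t\le2h(E_t)+\mu\rho^2$ by \eqref{eq:close}, \textbf{(A1)} gives
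\begin{equation}\label{eq:objective}
\frac{F(W_{t+1})-F(W_t)}\eta
\le-(1-\bar\delta)\|G_t\|_\tr+2h(E_t)+\mu\rho^2+\frac{L\eta}2(1+\bar\delta)^2 .
\end{equation}

\emph{The error.}
The momentum update reads $E_{t+1}=\beta(E_t+S_t)+\alpha\zeta_{t+1}$, where
$S_t=G_t-G_{t+1}$ satisfies $\|S_t\|_\tr\le L\eta(1+\bar\delta)$ by \textbf{(A1)}.
Both $E_t$ and $S_t$ are $\mathcal F_{t+1}$-measurable. By \textbf{(A2)}, we may
apply \eqref{eq:contract} to the conditional law of $\zeta_{t+1}$, which yields
\begin{equation}\label{eq:error}
\frac2\alpha\Big(\E[h(E_{t+1})\mid\mathcal F_{t+1}]-h(E_t)\Big)
\le-2h(E_t)+\frac{2\beta L\eta(1+\bar\delta)}\alpha+\frac{\alpha\sigma^2}\mu .
\end{equation}

\emph{The sum.}
Add \eqref{eq:objective} and \eqref{eq:error}. The terms $\pm2h(E_t)$ cancel, and
taking expectations leaves
\begin{equation}\label{eq:step}
\E\Phi_{t+1}+(1-\bar\delta)\,\E\|G_t\|_\tr\le\E\Phi_t+C_\mu,
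\end{equation}
where
\[
C_\mu=\frac{2\beta L\eta(1+\bar\delta)}\alpha
+\Big(\mu\rho^2+\frac{\alpha\sigma^2}\mu\Big)+\frac{L\eta}2(1+\bar\delta)^2 .
\]
By \eqref{eq:close}, $\Phi_1\le\Delta_1/\eta+2e_1/\alpha$. Also
$E_1=\alpha\zeta_1-\beta G_1$, so $\E[e_1]\le\rho\sigma+\|G_1\|_\tr$. In particular
$\E\Phi_1$ is finite, and hence so is every term of \eqref{eq:step}. Summing over
$t\le N$ and using $\Phi_{N+1}\ge0$ gives
\[
\frac{1-\bar\delta}N\sum_{t=1}^N\E\|G_t\|_\tr
\le\frac{\Delta_1}{N\eta}+\frac{2\E[e_1]}{N\alpha}+C_\mu .
\]
Only $C_\mu$ depends on $\mu$, and
$\inf_{\mu>0}(\mu\rho^2+\alpha\sigma^2/\mu)=2\rho\sigma\sqrt\alpha$. Since
$\alpha=1-\beta$, this is the stated bound.

For the rate, note that our bound on $\E[e_1]$ does not depend on $\beta$. With
$\eta=\Theta(N^{-3/4})$ and $\alpha=\Theta(N^{-1/2})$, the five terms in the
theorem are therefore $O(N^{-1/4})$, $O(N^{-1/2})$, $O(N^{-1/4})$, $O(N^{-1/4})$
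and $O(N^{-3/4})$, in that order.
\end{proof}

\end{document}
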